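\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\bth}{{\bm\theta}}

\begin{document}

\title{A Short Proof of the Majorant Representation for a Class of Stopping Problems under Knightian Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the discounted optimal stopping of a multidimensional Brownian motion whose drift is only known to lie in a Euclidean ball around zero. For a measurable payoff depending on a linear combination of the coordinates, Alvarez E.\ and Christensen represent the value as the pointwise minimum of the majorants of the payoff in an explicit two-parameter family, and describe the stopping region by the points of contact. We give a short, self-contained proof of their theorem. The parameters for which majorization fails to the left of the initial state, and those for which it fails to the right, form two disjoint open proper subsets of an interval. Some parameter therefore belongs to neither. We assume no continuity, growth or sign condition on the payoff, and correct the description of the stopping region for payoffs that are negative everywhere. The same proof covers radially symmetric payoffs in dimension at least two when the initial state is not the origin.
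\end{abstract}

\noindent{\bf AMS Subject Classification:} 60G40, 60J60, 91G80\\

\noindent{\bf Keywords:} $\kappa$-ambiguity, optimal stopping, harmonic majorants, shooting method.

\section{Introduction}

A decision maker who distrusts the drift of a model may judge each timing policy by its worst expected payoff over a set of priors. The resulting stopping problem is nonlinear, because the worst prior depends on the policy. When the payoff depends on a single factor, the value can nevertheless often be found by lowering the members of an explicit family of curves onto the graph of the payoff. This paper is about why that procedure gives the exact value and not merely an upper bound.

Without ambiguity, the geometric approach goes back to \citet{DY69}, and it was developed for discounted linear diffusions by \citet{DK03}. \citet{BL97} solved stopping problems by maximizing the ratio of the payoff to a positive harmonic function. In two-sided problems they chose that function so as to balance the maxima on the two sides of the initial state. \citet{CI11} characterized the stopping region through such ratios. The $\kappa$-ambiguity model is due to \citet{CE02}, and a general theory of stopping with multiple priors was given by \citet{Ri09} and \citet{CR13}. For the related game between a controller and a stopper, see \citet{KS01}.

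The work closest to ours is \citet{Ch13}. It introduced a family of functions $U_c$, indexed by a reference point $c$, and showed for nonnegative measurable payoffs in one dimension that the value under $\kappa$-ambiguity is the lower envelope of the majorants $\lambda U_c$. \citet[Theorem~3.1]{AC21} carried this result over to a linear combination of Brownian factors; their proof is a reference to the one-dimensional theorem.\footnote{Statements and theorem numbers refer to the arXiv versions, dated July 2019 in the case of \citet{AC21}.} They also assert a radial version without giving a proof. Later, \citet{KM23} obtained an envelope formula for a broad class of nonlinear expectations by means of equicontinuity and an iterative extension procedure. Their result concerns continuous undiscounted payoffs of a Brownian motion absorbed at the ends of a compact interval, so it does not contain the theorem considered here.

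The substance of the theorem is the existence of a majorant that equals the value at a given state $y_0$. For a payoff $\hat F$, the proof in \citet[Theorem~2.2]{Ch13} studies the functions
\begin{equation}\label{sups}
c\mapsto\sup_{y\le y_0}\frac{\hat F(y)}{U_c(y)},\qquad c\mapsto\sup_{y\ge y_0}\frac{\hat F(y)}{U_c(y)}
\end{equation}
and distinguishes three cases. In the main case it derives their continuity from concavity in a transformed parameter, equates them by the intermediate value theorem, and passes to the limit along maximizing sequences. The same scheme appears in \citet{AC19}.

Our objective is to show that the analysis of \eqref{sups} can be omitted altogether. We scale every $U_c$ so that it passes through the unknown value at $y_0$, and ask only on which side of $y_0$ the payoff rises above it. This cannot happen on both sides, since an exit time would then earn more than the value. Each of the two failures is an open condition on $c$, and connectedness finishes the proof. The only continuity required is that of the explicit ratio $U_c(y)/U_c(y_0)$ in $c$ for fixed $y$, which does not involve the payoff. In particular, we never have to ask whether the suprema in \eqref{sups} are finite or how they behave as $c\to\pm\infty$. The functions $U_c$ and the martingale estimates are those of \citet{Ch13} and \citet{AC21}, and we derive them again below. The idea of balancing left against right belongs to \citet{BL97}, and the use of two disjoint open sets is the familiar shooting device for differential equations (see \citealp{HM12}). Our contribution is to apply this device at the level of the value itself.

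Section 2 sets up the problem and proves the martingale estimates. Section 3 proves the theorem for linear combinations, and Section 4 transfers the proof to radial payoffs. Section 5 concludes.

\section{Dynamics and the Stopping Problem}

Let $\W$ be the coordinate process on $C([0,\infty),\R^d)$, equipped with Wiener measure $\mathbb P$ and the right-continuous natural filtration $(\mathcal F_t)$. Put $\X_t=\x+\W_t$, and let $\mathcal T$ be the set of stopping times with values in $[0,\infty]$. Fix a discount rate $r>0$ and a degree of ambiguity $\kappa>0$. A \emph{density generator} is a progressively measurable process $\bth$ with $\|\bth_t\|\le\kappa$ for all $t$. It defines a prior $\mathbb Q^{\bth}$, equivalent to $\mathbb P$ on each $\mathcal F_t$, by
\[
\frac{d\mathbb Q^{\bth}}{d\mathbb P}\Big|_{\mathcal F_t}=\exp\Big(-\int_0^t\bth_s\cdot d\W_s-\frac12\int_0^t\|\bth_s\|^2ds\Big).
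\]
By Girsanov's theorem, $d\X_t=-\bth_t\,dt+d\W^{\bth}_t$ for a $\mathbb Q^{\bth}$-Brownian motion $\W^{\bth}$. For a Borel function $F:\R^d\to\R$, the value is
\[
V_\kappa(\x)=\sup_{\tau\in\mathcal T}\inf_{\bth}J_\x(\tau,\bth),\qquad
J_\x(\tau,\bth)=\mathbb E_\x^{\mathbb Q^{\bth}}\big[e^{-r\tau}F(\X_\tau)\mathbf 1_{\{\tau<\infty\}}\big],
\]
and the stopping region is $\Gamma_\kappa=\{V_\kappa=F\}$. Expectations of the form $\infty-\infty$ may be assigned any value, since all those estimated below are well defined. The choices $\tau=0$ and $\tau=\infty$ give
\begin{equation}\label{trivial}
V_\kappa\ge\max(F,0).
\end{equation}

We compare the payoff with positive solutions of
\begin{equation}\label{pde}
\tfrac12\Delta u=\kappa\|\nabla u\|+ru
\end{equation}
on a set $G$. In Section 3, $G=\R^d$. In Section 4, $d\ge2$ and $G=\R^d\setminus\{0\}$. In both cases a path started in $G$ almost surely stays in $G$ under $\mathbb P$, and hence under every prior. To a solution $u$ we attach the generator $\bth^u_t=\kappa\nabla u(\X_t)/\|\nabla u(\X_t)\|$, taken to be zero where this expression is undefined. The next lemma, a form of Lemma 2.1 in \citet{Ch13}, contains all the probability we need.

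\begin{lemma}\label{comparison}
Let $u\in C^2(G)$ be a positive solution of \eqref{pde}, let $\x\in G$, and let $\lambda\in[0,\infty)$.

\noindent(A) If $F\le\lambda u$ on $G$, then $V_\kappa(\x)\le\sup_{\tau}J_\x(\tau,\bth^u)\le\lambda u(\x)$.

\noindent(B) If $u$ is bounded on an open set $D$ with $\x\in D\subseteq G$, and $F\ge\lambda u$ on $G\cap\partial D$, then $V_\kappa(\x)\ge\lambda u(\x)$.
\end{lemma}

\begin{proof}
Put $N_t=e^{-rt}u(\X_t)$. By It\^o's formula and \eqref{pde},
\[
dN_t=e^{-rt}\big(\kappa\|\nabla u(\X_t)\|-\bth_t\cdot\nabla u(\X_t)\big)dt+e^{-rt}\nabla u(\X_t)\cdot d\W_t^{\bth}.
\]
The drift is nonnegative for every $\bth$, and it vanishes for $\bth=\bth^u$.

(A) Under $\mathbb Q^{\bth^u}$, the process $N$ is a positive local martingale and thus a supermartingale. Optional sampling gives
\[
J_\x(\tau,\bth^u)\le\lambda\,\mathbb E_\x^{\mathbb Q^{\bth^u}}\big[N_\tau\mathbf 1_{\{\tau<\infty\}}\big]\le\lambda u(\x)\qquad\text{for every }\tau\in\mathcal T.
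\]

(B) Let $\tau$ be the exit time from $D$. Under every prior, $N_{t\wedge\tau}$ is a bounded local submartingale and thus a submartingale. On $\{\tau=\infty\}$ it tends to zero, because $r>0$. By bounded convergence,
\[
J_\x(\tau,\bth)\ge\lambda\,\mathbb E_\x^{\mathbb Q^{\bth}}\big[N_\tau\mathbf 1_{\{\tau<\infty\}}\big]
=\lambda\lim_{t\to\infty}\mathbb E_\x^{\mathbb Q^{\bth}}[N_{t\wedge\tau}]\ge\lambda u(\x)
\]
for every $\bth$.
\end{proof}

\section{Payoffs Driven by a Linear Combination of Factors}

Let $F(\x)=\hat F(\av^T\x)$, where $\av\in\R^d\setminus\{0\}$ and $\hat F:\R\to\R$ is Borel. For $u(\x)=U(\av^T\x)$, equation \eqref{pde} becomes
\begin{equation}\label{ode}
\tfrac12\|\av\|^2U''=\kappa\|\av\|\,|U'|+rU.
\end{equation}
Let $\psi>0>\varphi$ be the roots of $\frac12\|\av\|^2q^2=\kappa\|\av\|q+r$, and put
\[
h(s)=\frac{\psi e^{\varphi s}-\varphi e^{\psi s}}{\psi-\varphi},\qquad s\ge0.
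\]
The family of \citet{AC21} is
\[
U_c(y)=h(|y-c|)\quad(c\in\R),\qquad U_{-\infty}(y)=e^{\psi y},\qquad U_\infty(y)=e^{-\psi y}.
\]
Since $h(0)=1$, $h'(0)=0$ and $h'\ge0$, each $U_c$ is a positive $C^2$ solution of \eqref{ode}. Since $e^{-\psi s}h(s)$ has a finite positive limit as $s\to\infty$, we also have, for fixed $y,y_0\in\R$, that
\begin{equation}\label{cont}
c\mapsto U_c(y)/U_c(y_0)\quad\text{is continuous on }[-\infty,\infty].
\end{equation}
We can now prove Theorem 3.1 of \citet{AC21}.

\begin{theorem}\label{main}
Let $\x\in\R^d$ and $y_0=\av^T\x$.

\noindent(A) The value, finite or not, is given by
\begin{equation}\label{rep}
V_\kappa(\x)=\min\big\{\lambda U_c(y_0):c\in[-\infty,\infty],\ \lambda\in[0,\infty],\ \lambda U_c\ge\hat F\text{ on }\R\big\}.
\end{equation}
(B) We have $\x\in\Gamma_\kappa$ if and only if $y_0$ maximizes $\hat F/U_c$ over $\R$ for some $c\in[-\infty,\infty]$ and $\hat F(y_0)\ge0$. The last condition is redundant unless $\hat F<0$ everywhere.
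\end{theorem}

\begin{proof}
(A) Put $v=V_\kappa(\x)$, so that $v\ge0$ by \eqref{trivial}. By Lemma \ref{comparison}(A), every element of the set in \eqref{rep} is at least $v$. If $v=\infty$, then $\lambda=\infty$ attains the minimum. So let $v<\infty$ and write $u_c=U_c/U_c(y_0)$. We must find $c$ with $\hat F\le vu_c$ on $\R$. At $y_0$ this inequality holds by \eqref{trivial}. It is therefore enough to find $c\in[-\infty,\infty]$ outside both of the sets
\begin{align*}
L&=\{c:\hat F(y)>vu_c(y)\text{ for some }y<y_0\},\\
R&=\{c:\hat F(z)>vu_c(z)\text{ for some }z>y_0\}.
\end{align*}
By \eqref{cont}, $L$ and $R$ are unions of open sets and hence open. We claim the following.
\begin{itemize}
\item[$(*)$] If $u_c$ is bounded on an open interval $I\ne\R$ containing $y_0$, then $\hat F\le vu_c$ at some finite endpoint of $I$.
\end{itemize}
Otherwise $\hat F\ge\lambda u_c$ at the one or two finite endpoints for some $\lambda>v$. Lemma \ref{comparison}(B) with $D=\{\bm\xi:\av^T\bm\xi\in I\}$ then gives $v\ge\lambda u_c(y_0)=\lambda$, a contradiction.

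Apply $(*)$ with arbitrary $y<y_0<z$. The intervals $(y,z)$ show that $L\cap R=\emptyset$. The intervals $(y,\infty)$ show that $\infty\notin L$, since $u_\infty$ is decreasing. The intervals $(-\infty,z)$ show that $-\infty\notin R$, since $u_{-\infty}$ is increasing. Thus $L$ and $R$ are disjoint open proper subsets of the connected space $[-\infty,\infty]$, and they cannot cover it.

(B) By (A) and \eqref{trivial}, $V_\kappa(\x)=\hat F(y_0)$ holds exactly when some majorant $\lambda U_c\ge\hat F$ with $0\le\lambda<\infty$ equals $\hat F$ at $y_0$. This says that $\hat F/U_c$ attains a nonnegative maximum at $y_0$. If $\hat F$ is nonnegative somewhere, any maximum of $\hat F/U_c$ is nonnegative.
\end{proof}

Theorem \ref{main} also identifies a worst case prior. If $c$ attains the minimum in \eqref{rep} and $\bth^c_t=\kappa\sgn(\av^T\X_t-c)\,\av/\|\av\|$, then Lemma \ref{comparison}(A) and the inequality $\sup\inf\le\inf\sup$ yield
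\[
V_\kappa(\x)=\sup_{\tau}J_\x(\tau,\bth^c)=\min_{\bth}\sup_{\tau}J_\x(\tau,\bth).
\]
Stopping times and generators were allowed to depend on all $d$ coordinates throughout, so no separate reduction to a one-dimensional problem is needed.

\begin{rmk}
Our statement differs from the one in \citet{AC21} in two places. First, the constraint in \eqref{rep} is printed there at the point $\av^T\x$. It has to be read on all of $\R$, as in \citet{Ch13}, since otherwise the right-hand side is just $\max(\hat F(y_0),0)$. Second, part (B) is printed without the sign condition. The two versions agree unless $\hat F<0$ everywhere, and in that case the condition is needed: for $\hat F=-U_0$, every point maximizes $\hat F/U_0$, but $V_\kappa=0$ and $\Gamma_\kappa$ is empty.
\end{rmk}

\begin{rmk}
If $\hat F/U_c$ attains a nonnegative global maximum $\lambda$ at two points $y<z$, the two parts of Lemma \ref{comparison} give $V_\kappa(\x)=\lambda U_c(\av^T\x)$ for $y<\av^T\x<z$. This is the mechanism behind the even and periodic examples of \citet{AC21}. Whether a state outside $[y,z]$ belongs to the stopping region is decided by Theorem \ref{main}(B), and monotonicity of the ratio there is not sufficient. For instance, a point with $\hat F(y_0)<\hat F(y_0-)$ maximizes none of the ratios.
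\end{rmk}

\section{Payoffs Driven by the Radial Part}

The proof of Theorem \ref{main} used three facts about the functions $U_c$: they give positive solutions of \eqref{pde}, the two extreme members are monotone, and \eqref{cont} holds. We now check these facts for $F(\x)=\hat F(\|\x\|^2)$, where $d\ge2$, $\hat F:[0,\infty)\to\R$ is Borel, and $G=\R^d\setminus\{0\}$. For $u(\x)=U(\|\x\|^2)$, equation \eqref{pde} becomes
\begin{equation}\label{rode}
2yU''(y)+d\,U'(y)=2\kappa\sqrt y\,|U'(y)|+rU(y),\qquad y>0.
\end{equation}
Replacing $|U'|$ by $U'$ and by $-U'$ gives two linear equations, which we label $i=1$ and $i=2$. They belong to the diffusion $\|\X\|^2$ under the generators $\pm\kappa\X_t/\|\X_t\|$, and this diffusion reaches neither $0$ nor $\infty$ in finite time. We use the following standard fact about diffusions with inaccessible boundaries \citep[Chapter II, No.~10]{BS15}: equation $i$ has a positive increasing solution $\psi_i$ and a positive decreasing solution $\varphi_i$, unique up to constant factors, and $\varphi_i(0+)=\psi_i(\infty)=\infty$.

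A positive solution of either equation has a positive second derivative at any critical point. It therefore has at most one critical point, and that point is a strict minimum. In particular, $\psi_i'>0>\varphi_i'$. Following \citet{AC21}, put $U_0=\psi_1$, $U_\infty=\varphi_2$, and, for $0<c<\infty$,
\begin{equation}\label{rU}
U_c(y)=\frac{\psi_i'(c)\varphi_i(y)-\varphi_i'(c)\psi_i(y)}{\psi_i'(c)\varphi_i(c)-\varphi_i'(c)\psi_i(c)},\qquad
i=\begin{cases}1,&y\ge c,\\2,&y<c.\end{cases}
\end{equation}
Both branches are positive. At $c$, both have value $1$, derivative $0$ and second derivative $r/(2c)$. Hence $U_c$ is $C^2$ and $U_c'(y)$ has the sign of $y-c$. It follows that $U_c$ solves \eqref{rode} for every $c\in[0,\infty]$.

\begin{lemma}\label{rcont}
For fixed $y,y_0>0$, the map $c\mapsto U_c(y)/U_c(y_0)$ is continuous on $[0,\infty]$.
\end{lemma}

\begin{proof}
Continuity on $(0,\infty)$ follows from \eqref{rU}. On $[c,\infty)$, the function $U_c$ is increasing and is a positive multiple of $\psi_1+\varepsilon_c\varphi_1$ for some $\varepsilon_c>0$. For $c<1$ this gives $\varepsilon_c\varphi_1(c)\le\psi_1(1)+\varepsilon_c\varphi_1(1)$. As $\varphi_1(0+)=\infty$, we get $\varepsilon_c\to0$ as $c\to0$, which proves continuity at $0$.

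Likewise, on $(0,c]$ the function $U_c$ is decreasing and is a positive multiple of $\varphi_2+\delta_c\psi_2$ for some $\delta_c>0$. For $c>1$ we have $\delta_c\psi_2(c)\le\varphi_2(1)+\delta_c\psi_2(1)$, so $\delta_c\to0$ as $c\to\infty$. This proves continuity at $\infty$.
\end{proof}

\begin{theorem}\label{radial}
Let $d\ge2$, $\x\ne0$ and $y_0=\|\x\|^2$.

\noindent(A) The value, finite or not, is given by
\[
V_\kappa(\x)=\min\big\{\lambda U_c(y_0):c\in[0,\infty],\ \lambda\in[0,\infty],\ \lambda U_c\ge\hat F\text{ on }(0,\infty)\big\}.
\]
(B) We have $\x\in\Gamma_\kappa$ if and only if $y_0$ maximizes $\hat F/U_c$ over $(0,\infty)$ for some $c\in[0,\infty]$ and $\hat F(y_0)\ge0$.
\end{theorem}

\begin{proof}
Repeat the proof of Theorem \ref{main} with $(0,\infty)$ in place of $\R$, with $0$ in place of $-\infty$, and with Lemma \ref{rcont} in place of \eqref{cont}. In $(*)$, take $D=\{\bm\xi:\|\bm\xi\|^2\in I\}$ and count only the endpoints of $I$ that lie in $(0,\infty)$. This is permitted because the origin is not in $G$, so that Lemma \ref{comparison}(B) imposes no condition there.
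\end{proof}

Theorem \ref{radial} is a precise form, for nonzero initial states, of the representation asserted in Section 4 of \citet{AC21}. Its proof does not need the expressions for $\psi_i$ and $\varphi_i$ in terms of Whittaker functions.

\section{Conclusions}

We derived the majorant representation and the description of the stopping region from one application of It\^o's formula and the connectedness of an interval. The proof covers every real Borel payoff of a linear combination of the factors and, for $d\ge2$ and nonzero initial states, every real Borel radial payoff. No regularity is needed because the search for the reference point inspects the payoff at no more than two states at a time. The argument does depend on the initial state having exactly two sides, and it says nothing about problems that cannot be reduced to a single factor.

\end{document}
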